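\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\setenumerate{label={\normalfont(\roman*)},itemsep=0em}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1. }}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator*{\osc}{osc}

\title[Regularity inherited by regularised transport]{How much regularity does regularised optimal transport inherit from the optimal map?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We ask what the regularity of the optimal map $T$ alone implies for its entropic or subquadratic regularisations $T_\e$, when the densities are measurable and bounded above and below. If $T$ is bi-Lipschitz and of class $C^{1,\alpha}$, we show that $T_\e$ is H\"older continuous with exponent $\frac{1+\alpha}{3-\alpha}$, uniformly in $\e$. A bi-Lipschitz map gives the exponent $\frac13$. A $C^{1,1}$-map gives a uniform Lipschitz bound up to the boundary of any Lipschitz domain.

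For entropic regularisation the exponent is sharp, for every $\alpha$ and in every dimension $d\geq2$. For all the regularisations considered and every $\alpha<1$, we find a fixed pair of marginals whose optimal map is a $C^{1,\alpha}$-diffeomorphism, while the Lipschitz constant of $T_\e$ blows up in the interior. Regularising the transport problem can therefore destroy regularity.
\end{abstract}
\maketitle

\section{Introduction}
Let $d\geq2$, and let $\lambda,\mu$ be compactly supported probability densities on $\R^d$. For $\e\in(0,1]$ and $p\in[1,2]$ we consider the problem
\begin{equation}\label{problem}
\min_{\pi\in\Pi(\lambda,\mu)}\int|x-y|^2\dd\pi+\e^2\int h_p\Big(\frac{\mathrm d\pi}{\mathrm d(\lambda\otimes\mu)}\Big)\dd(\lambda\otimes\mu),\tag{ROT}
\end{equation}
where $h_1(z)=z\log z$ and $h_p(z)=\frac{z^p-1}{p-1}$ for $p>1$. Its minimiser can be written as
\begin{equation}\label{eq:plan}
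\mathrm d\pi_\e=\ell^{-d}\theta(\Xi)\dd\lambda\dd\mu,\qquad \Xi(x,y)=\frac{\langle x,y\rangle-u_\e(x)-v_\e(y)}{\ell^2},
\end{equation}
with convex potentials $u_\e,v_\e$. The profile $\theta$ and the critical length $\ell$ are
\[
\theta(t)=e^t,\quad \ell=\frac{\e}{\sqrt2}\quad(p=1),\qquad
\theta(t)=t_+^{\frac1{p-1}},\quad \ell=\Big(\frac{p\,\e^2}{2(p-1)}\Big)^{\frac1{d(p-1)+2}}\quad(p>1).
\]
The regularised counterpart of the optimal map $T$ is $T_\e\coloneqq\nabla u_\e$. For $p=1$ this is the entropic Brenier map, whose Lipschitz constant controls the stability estimates of \cite{DNP}.

Gvalani and Koch \cite[Theorem 3]{GK} proved that $T_\e$ is locally Lipschitz, uniformly in $\e$. They make two regularity assumptions: $T$ is bi-$C^{1,\alpha}$, and the densities are H\"older continuous. Their estimate leads to sharp interior sparsity bounds \cite{GGK}, and Cheng, Koch and Xiao \cite{CKX} extended it to the boundary of $C^{1,\alpha}$-domains. For $p=2$, Gonz\'alez-Sanz and Nutz \cite{GN} obtained global Hessian bounds and sharp convergence rates for $C^{1,\alpha}$-densities on uniformly convex $C^{3,\alpha}$-domains. For $p=1$, uniform bounds also hold under curvature conditions on the densities \cite{CP}. All of these results use regularity of the densities.

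Since $T_\e$ is meant to be a smoothed version of $T$, one might expect the assumption on $T$ to be enough. This suggests the question of the title. We study it in the following setting, where $\alpha\in[0,1]$.

\begin{assumption}\label{ass}
$\Omega$ is a bounded, connected Lipschitz domain, and $\lambda$ is a measurable probability density on $\Omega$ with $K^{-1}\leq\lambda\leq K$. Further $\mu=T_\#\lambda$, where $T=\nabla\varphi$, $\varphi\in C^{1,1}$ and $L^{-1}\leq\nabla^2\varphi\leq L$ on the convex hull of $\Omega$. If $\alpha>0$, then also $[\nabla T]_{C^{0,\alpha}}\leq L$ there.
\end{assumption}

Our first result gives the regularity that is always inherited.

\begin{theorem}\label{thm:main}
Let $p\in[1,2]$, $\alpha\in[0,1]$, and let Assumption \ref{ass} hold. Set
\[
\beta_\alpha\coloneqq\frac{1+\alpha}{3-\alpha}.
\]
For every $\omega\Subset\Omega$ there is $C=C(d,p,\alpha,K,L,\Omega,\omega)$ such that, for all $\e\in(0,1]$,
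\[
[T_\e]_{C^{0,\beta_\alpha}(\omega)}\leq C,\qquad \|\nabla T_\e\|_{L^\infty(\omega)}\leq C\ell^{\alpha-1}.
\]
One may take $\omega=\Omega$ if $p=1$, if $\alpha=1$, or if $T(\Omega)$ is convex.
\end{theorem}

\begin{corollary}\label{cor}
If Assumption \ref{ass} holds with $\alpha=1$, then $T_\e$ is Lipschitz on all of $\Omega$, uniformly in $\e\in(0,1]$.
\end{corollary}

For $\alpha<1$, Theorem \ref{thm:main} gives $T_\e$ much less regularity than $T$ has. Our second result shows that a loss does occur.

\begin{theorem}\label{thm:sharp}
Let $p\in[1,2]$, $\alpha\in[0,1)$ and $\beta\leq1$. Suppose that
\[
\beta>\frac{1+\alpha}{3-\alpha}\quad\text{if }p=1,\qquad\qquad\beta>\frac{3(1+\alpha)}{5+\alpha}\quad\text{if }p>1.
\]
Then there are $\lambda,\mu$ satisfying Assumption \ref{ass} with $\Omega=B_1$, such that $T$ is a $C^{1,\alpha}$-diffeomorphism equal to the identity outside $B_{1/2}$, and
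\[
\limsup_{\e\to0}\,[T_\e]_{C^{0,\beta}(B_{1/2})}=\infty.
\]
\end{theorem}

Thus $\beta_\alpha$ is the exact exponent for entropic transport. Both thresholds in Theorem \ref{thm:sharp} are smaller than $1$. Hence, for every $p\in[1,2]$, Assumption \ref{ass} implies a uniform Lipschitz bound if and only if $\alpha=1$. In particular, for $\alpha<1$ the H\"older continuity of the densities cannot be dropped from \cite{GK,CKX}. When $p>1$ and $\alpha<1$ we do not determine the exact exponent. We only show that it lies between the two numbers in Theorem \ref{thm:sharp}.

The proof of Theorem \ref{thm:main} uses no Campanato iteration. It rests on the following global estimate.

\begin{theorem}\label{thm:osc}
Under the hypotheses of Theorem \ref{thm:main} there is $C=C(d,p,\alpha,K,L,\Omega)$ such that
\[
\osc_\Omega(u_\e-\varphi)\leq C\ell^{1+\alpha},\qquad \sup_\Omega|T_\e-T|\leq C\ell^{\frac{1+\alpha}2}.
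\]
If $p>1$, then also $|y-T(x)|\leq C\ell^{\frac{1+\alpha}2}$ on $\supp\pi_\e$.
\end{theorem}

The hypotheses of \cite{GN} imply Assumption \ref{ass} with $\alpha=1$. So Theorem \ref{thm:osc} extends the upper bounds of \cite[Theorem 1.3]{GN} to measurable densities, Lipschitz domains and all $p\in[1,2]$. For $\alpha=0$ it may be compared with the interior bound $\ell^{2/(d+2)}$ of \cite[Corollary 8]{GK}.

We now describe the proofs informally. Pulling back by $T$ turns \eqref{problem} into a transport problem from $\lambda$ to itself, whose cost is the Bregman divergence of $\varphi$. For affine $T$ this cost is symmetric, which was used in \cite{NNN} to apply the self-transport bounds of \cite{WX}. In general it is symmetric to leading order. This cancellation, and the use of overlapping rows of the kernel to obtain coercivity, are due to \cite[Section 6]{GN}. There they are applied once the geometry of the support is known. We compare instead with the solution of an exactly symmetric problem, and apply Stampacchia's truncation method \cite{Sta} to the nonlinear equations. This requires no prior information on $\pi_\e$.

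The examples combine three effects. First, $\lambda$ and $T$ oscillate together at a scale below $\ell$. The regularised problem sees only their mean flux, and $u_\e-\varphi$ picks up a macroscopic perturbation. Second, a point singularity of the density concentrates this perturbation. Such singularities are familiar from linear elliptic theory \cite{Mey,PS}. Near this point $T$ is the identity, but $T_\e$ is close to a translation by a distance $r\gg\ell$. Third, inside a ball of radius $r$ the regularised problem now matches two different parts of the density, and we use this to insert a singularity in the spirit of Wang \cite{Wan}. The estimate behind Theorem \ref{thm:osc} then shows that $u_\e$ follows this singularity almost down to height $\ell^2$.

Section \ref{sec:prelim} contains notation and some nonlocal inequalities. In Section \ref{sec:osc} we prove the comparison estimate and Theorem \ref{thm:osc}. Section \ref{sec:small} treats small scales, and Section \ref{sec:blocks} constructs the three parts of the examples. Theorems \ref{thm:main} and \ref{thm:sharp} are proved in Section \ref{sec:proofs}.

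\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\sim$, never depend on $\ell$. Unless stated otherwise they depend on $d,p,\alpha,K,L,\Omega$. Note that $\ell\lesssim1$. We identify measures with their densities, and write $|E|$ for the Lebesgue measure of $E$. We set $\mathcal A_{s,t}=\{s<|x|<t\}$. For $p>1$ we put $m=\frac1{p-1}\geq1$, with $\theta'=1_{(0,\infty)}$ if $m=1$.

The Bregman divergence of $f$ is $D_f(x,z)=f(x)-f(z)-\langle\nabla f(z),x-z\rangle$. On $\Omega\times\Omega$ we write
\[
(\phi\ominus\psi)(x,z)=\phi(x)-\psi(z),\qquad \mathrm d\Gamma=\ell^{-d}e^{-|x-z|/\ell}\dd x\dd z.
\]
We use three standard properties of $\Omega$. For $x\in\overline\Omega$ and $r\lesssim1$, the set $\Omega\cap B_r(x)$ contains a ball of radius $\sim r$. Any $x,z\in\Omega$ are joined in $\Omega$ by a curve of length $\lesssim|x-z|$. Finally, the Sobolev--Poincar\'e inequality holds in $W^{1,1}(\Omega)$. By the first property, both marginals of $\Gamma$ have density $\sim1$.

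\subsection{Qualitative theory of the potentials}
By \cite[Section 2.3 and Appendix A]{GK}, see also \cite[Proposition 3.1]{CKX}, formula \eqref{eq:plan} holds with continuous potentials that satisfy
\begin{equation}\label{eq:schrodinger}
\int\theta(\Xi(x,y))\dd\mu(y)=\ell^d=\int\theta(\Xi(x,y))\dd\lambda(x)
\end{equation}
for all $x\in\supp\lambda$ and all $y\in\supp\mu$, respectively.

More generally, let $\nu\neq0$ be a bounded density with bounded support, and let $v$ be bounded on that support. The equation
\begin{equation}\label{eq:transform}
\int\theta(\Xi(x,y))\dd\nu(y)=\ell^d,\qquad\Xi(x,y)=\ell^{-2}(\langle x,y\rangle-u(x)-v(y)),
\end{equation}
defines a function $u$ on $\R^d$. Its epigraph is a sublevel set of a convex function, so $u$ is convex. If $v$ is convex on a convex set carrying $\nu$ and $p>1$, then $\{\Xi(x,\cdot)=0\}$ is $\nu$-null. In that case, and always for $p=1$, the implicit function theorem gives $u\in C^1$ and
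\begin{equation}\label{eq:gradient}
\int(y-\nabla u(x))\,\theta'(\Xi(x,y))\dd\nu(y)=0.
\end{equation}
We use \eqref{eq:transform} to extend $u_\e$ and $v_\e$ to convex $C^1$-functions on $\R^d$.

\subsection{Nonlocal inequalities}
\begin{lemma}\label{lem:nonlocal}
Let $\phi,\psi$ be bounded measurable functions on $\Omega$.
\begin{enumerate}
\item Let $\Upsilon(t)=|t|$ or $\Upsilon(t)=t^2/(1+|t|)$, and let $\kappa\in(0,1]$. Then
\[
\int\Upsilon(\phi\ominus\phi)\dd\Gamma\leq C_\kappa\,\ell^{-d}\iint_{|x-z|\leq\kappa\ell}\Upsilon(\phi\ominus\phi)\dd x\dd z.
\]
\item $\int|\phi\ominus\phi|\dd\Gamma\lesssim\int|\phi\ominus\psi|\dd\Gamma$ and $\int_\Omega|\psi|\lesssim\int_\Omega|\phi|+\int|\phi\ominus\psi|\dd\Gamma$.
\item If $V=|\{\phi\neq0\}|\leq|\Omega|/2$, then $\int_\Omega|\phi|\lesssim(1+V^{1/d}/\ell)\int|\phi\ominus\phi|\dd\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The function $\Upsilon$ is convex and $\Upsilon(nt)\leq n^2\Upsilon(t)$ for $n\geq1$. Hence
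\begin{equation}\label{eq:triangle}
\Upsilon(t_1+\dots+t_n)\leq n\big(\Upsilon(t_1)+\dots+\Upsilon(t_n)\big).
\end{equation}
Let $r=\kappa\ell/5$, and let $\{x_i\}$ be a maximal $r$-separated subset of $\Omega$. The sets $U_i=\Omega\cap B_r(x_i)$ cover $\Omega$, have bounded overlap and have measure $\sim r^d$. Let $E_{ij}$ be the mean of $\Upsilon(\phi\ominus\phi)$ over $U_i\times U_j$. Call $i,j$ adjacent if $|x_i-x_j|\leq3r$.

If $n-1\leq|x_i-x_j|/\ell<n$, then $i$ and $j$ are joined by a chain of at most $C_\kappa n$ distinct adjacent pairs. By \eqref{eq:triangle}, $E_{ij}$ is at most $C_\kappa n$ times the sum of $E$ along the chain. For fixed $n$, an adjacent pair occurs in at most $C_\kappa n^{2d}$ such chains, and $\Gamma$ has density $\lesssim\ell^{-d}e^{-n}$ on $U_i\times U_j$. Summing over $n$ bounds the left-hand side by $C_\kappa\ell^d\sum_{i,j\text{ adjacent}}E_{ij}$. This gives (i).

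(ii) Average $|\phi(x)-\phi(x')|\leq|\phi(x)-\psi(z)|+|\phi(x')-\psi(z)|$ over $z\in\Omega\cap B_\ell(x')$ and integrate. For the second estimate, integrate $|\psi(z)|\leq|\phi(x)|+|\phi(x)-\psi(z)|$ against $\Gamma$.

(iii) Let $E=\int|\phi\ominus\phi|\dd\Gamma$. Let $\phi_\ell(x)$ be the mean of $\phi$ over $\Omega$ with weight $(\ell-|x-\cdot|)_+$. Then $\|\phi-\phi_\ell\|_{L^1}+\ell\|\nabla\phi_\ell\|_{L^1}\lesssim E$. Hence $\|\phi_\ell-t\|_{L^{d/(d-1)}}\lesssim E/\ell$ for some $t\in\R$. As $\phi$ vanishes on half of $\Omega$, we have $|t|\lesssim\|\phi-t\|_{L^1}\lesssim E/\ell$. The claim follows from $\int|\phi|\leq\|\phi-\phi_\ell\|_{L^1}+V^{1/d}\|\phi_\ell\|_{L^{d/(d-1)}}$.
\end{proof}

\section{Global $L^\infty$-bounds}\label{sec:osc}
In this section $\lambda,\lambda'$ are probability densities on $\Omega$ with values in $[K^{-1},K]$, and $c$ is a continuous function on $\overline\Omega\times\overline\Omega$ with
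\begin{equation}\label{eq:cost}
L^{-1}|x-z|^2\leq2c(x,z)\leq L|x-z|^2.
\end{equation}
We call a continuous function $\xi$ \emph{balanced} for $(\lambda,\lambda')$ if
\[
\int\theta(\xi(x,\cdot))\dd\lambda'=\ell^d=\int\theta(\xi(\cdot,z))\dd\lambda\qquad\text{for all }x,z\in\overline\Omega.
\]
Suppose that $a,b\in C(\overline\Omega)$ and that $\xi=a\ominus b-c/\ell^2$ is balanced. Since $\theta(t)\to\infty$ as $t\to\infty$, for every $\kappa>0$ there is $C_\kappa$ such that
\begin{equation}\label{eq:chebyshev}
\begin{aligned}
|\{z\in\Omega\cap B_{2\ell}(x):a(x)-b(z)\geq C_\kappa\}|&\leq\kappa\ell^d&&\text{for all }x,\\
|\{x\in\Omega\cap B_{2\ell}(z):a(x)-b(z)\geq C_\kappa\}|&\leq\kappa\ell^d&&\text{for all }z.
\end{aligned}
\end{equation}
Moreover $\int_{\R^d}\theta(t-|z|^2/2L)\dd z\to0$ as $t\to-\infty$. This forces $\min a\geq\min b-C$ and $\max b\leq\max a+C$, so that
\begin{equation}\label{eq:onesided}
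\sup|a\ominus b|\leq\max a-\min b+C.
\end{equation}

Our first estimate uses nothing about $c$ beyond \eqref{eq:cost}.

\begin{proposition}\label{prop:rough}
If $\xi=a\ominus b-c/\ell^2$ is balanced for $(\lambda,\lambda)$, then $\sup|a\ominus b|\lesssim1/\ell$.
\end{proposition}
\begin{proof}
Let $C_0$ be large and suppose that $\min b+C_0<t<\max a$. The sets $A=\{a>t\}$ and $B=\{b<t-C_0\}$ are nonempty open subsets of $\Omega$. Put $\Delta=1-\lambda(A)-\lambda(B)$.

\step{1. Lower bounds on $\Delta$}
Define $\mathrm d\nu_x(z)=1_{|x-z|<\ell}\,\lambda(B_\ell(z))^{-1}\dd\lambda(z)$. This measure has density $\sim\ell^{-d}$ on $\Omega\cap B_\ell(x)$, and $\int\nu_x\dd\lambda(x)=\lambda$. Hence $\Delta=\int\Delta_x\dd\lambda(x)$, where $\Delta_x=\nu_x(\Omega)-\nu_x(A)-\nu_x(B)$.

If $B_\ell(x)$ misses $A$, then $\Delta_x=\nu_x(B^c)$. If it misses $B$, then $\Delta_x=\nu_x(A^c)$. If it meets both, then \eqref{eq:chebyshev} gives $\nu_x(A),\nu_x(B)\leq\nu_x(\Omega)/4$ for large $C_0$, so $\Delta_x\gtrsim1$. In each case $\Delta_x\gtrsim\nu_x(A)\nu_x(A^c)+\nu_x(A^c\cap B^c)$. Integrating and using Lemma \ref{lem:nonlocal}(i), we obtain
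\begin{equation}\label{eq:Delta1}
\Delta\gtrsim\int|1_A\ominus1_A|\dd\Gamma+|A^c\cap B^c|\gtrsim\Gamma(A^c\times B^c).
\end{equation}
Let $V=\min(|A|,|A^c|)$. We claim that
\begin{equation}\label{eq:Delta2}
\Delta\gtrsim\ell^d+\ell V^{1-1/d}.
\end{equation}
Fix a small $\kappa>0$. If $V\geq\kappa\ell^d$, the claim follows from \eqref{eq:Delta1} and Lemma \ref{lem:nonlocal}(iii). As $B\neq\emptyset$, \eqref{eq:chebyshev} gives $|A^c|\geq\kappa\ell^d$, so the remaining case is $|A|<\kappa\ell^d$. Then $\Delta_x\gtrsim1$ whenever $B_\ell(x)$ meets $A$. Thus $\Delta\gtrsim\ell^d$, which proves \eqref{eq:Delta2}.

\step{2. Growth of the level sets}
Let $\pi=\ell^{-d}\theta(\xi)\,\lambda\otimes\lambda$ and $A'=\{a>t-C_0-C_1\}$. On $(A')^c\times B^c\subset A^c\times B^c$ we have $\xi\leq-C_1-c/\ell^2$, and hence $\pi\lesssim e^{-C_1}\Gamma$ there. For large $C_1$, \eqref{eq:Delta1} yields
\[
\lambda(A)+\Delta=\lambda(B^c)\leq\lambda(A')+\pi((A')^c\times B^c)\leq\lambda(A')+\Delta/2.
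\]
Therefore $f(t)=\lambda(\{a>t\})$ satisfies
\[
f(t-C_0-C_1)-f(t)\gtrsim\ell^d+\ell\min(f(t),1-f(t))^{1-1/d}.
\]
Lower $t$ through $(\min b+C_0,\max a)$ in steps of $C_0+C_1$. There are $O(1)$ steps with $\min(f,1-f)\leq\ell^d$. For $2^{-j}\geq\ell^d$ there are $O(2^{-j/d}/\ell)$ steps with $\min(f,1-f)\in(2^{-j-1},2^{-j}]$. In total there are $O(1/\ell)$ steps, and we conclude by \eqref{eq:onesided}.
\end{proof}

For symmetric costs one can do much better. Let $G$ be a continuous field of symmetric matrices on $\overline\Omega$ with $L^{-1}\leq G\leq L$, and set
\[
c_G(x,z)=\tfrac14\langle(G(x)+G(z))(x-z),x-z\rangle.
\]

\begin{lemma}\label{lem:symmetric}
There is $s\in C(\overline\Omega)$ with $|s|\lesssim1$ such that $s(x)+s(z)-c_G(x,z)/\ell^2$ is balanced for $(\lambda,\lambda)$.
\end{lemma}
\begin{proof}
For $s\in C(\overline\Omega)$ define $\hat s$ by $\int\theta(\hat s(x)+s(z)-c_G(x,z)/\ell^2)\dd\lambda(z)=\ell^d$. By monotonicity, $s\mapsto\hat s$ is $1$-Lipschitz in the supremum norm, and $\hat s$ has the modulus of continuity of $c_G/\ell^2$. Fix $x_0\in\Omega$. Schauder's theorem gives a fixed point of $s\mapsto\hat s-\hat s(x_0)$. After adding $\hat s(x_0)/2$ to it, we have $s=\hat s$.

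Write $\min s=-M$. The equation at a maximum point of $s$ gives $\max s\leq M+C$. At a minimum point $x$, the integrand is therefore at most $\theta(C-|x-z|^2/2L\ell^2)$. Its integral is $\ell^d$, so it is $\gtrsim1$ on a set $Z\subset B_{C\ell}(x)$ with $|Z|\gtrsim\ell^d$. On $Z$ we have $s\geq M-C$. The equation at a point of $Z$ now gives $\theta(2M-C)\lesssim1$. Hence $M\leq C$.
\end{proof}

We denote the resulting symmetric kernel and its Markov operator by
\[
k(x,z)=\theta\big(s(x)+s(z)-c_G(x,z)/\ell^2\big),\qquad P\phi(z)=\ell^{-d}\int\phi(x)k(x,z)\dd\lambda(x).
\]
The next estimate is used for both Theorem \ref{thm:main} and Theorem \ref{thm:sharp}.

\begin{proposition}\label{prop:comparison}
There is $\eta_0=\eta_0(d,p,K,L,\Omega)>0$ with the following property. Let $\eta\colon\overline\Omega\to(0,\eta_0]$ be measurable. Assume that, for all $x\neq z$ and all $\phi\in C(\overline\Omega)$,
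\begin{gather}
|G(x)-G(z)|+\frac{|2c(x,z)-\langle G(x)(x-z),x-z\rangle|}{|x-z|^2}\leq\eta(x)\Big(1+\frac{|x-z|}\ell\Big),\label{eq:H1}\\
\Big|\int P\phi\dd(\lambda-\lambda')\Big|\leq(\inf\eta)\int|\phi\ominus\phi|\dd\Gamma.\label{eq:H2}
\end{gather}
If $\xi=a\ominus b-c/\ell^2$ is balanced for $(\lambda,\lambda')$, then for every $q\in(d,\infty)$,
\[
\sup|a\ominus b|\leq C_q\big(1+\ell^{-1}\|\eta\|_{L^q(\Omega)}\big).
\]
\end{proposition}
\begin{proof}
Set $\bar\xi(x,z)=s(x)+s(z)-c(x,z)/\ell^2$, $a'=a-s$ and $b'=b+s$. Then $\xi=\bar\xi+a'\ominus b'$. By \eqref{eq:H1}, the bound on $s$ and the mean value theorem,
\begin{equation}\label{eq:kernelerror}
|\theta(\bar\xi)-k|\lesssim\eta(x)e^{-|x-z|/\ell}.
\end{equation}
Throughout the proof $\Upsilon(t)=t^2/(1+|t|)$.

\step{1. Coercivity}
As in the proof of Lemma \ref{lem:symmetric}, for each $x$ there is a set $Z_x\subset\Omega\cap B_{C\ell}(x)$ with $|Z_x|\gtrsim\ell^d$ on which $k(x,\cdot)\gtrsim1$. We claim that $k(x',\cdot)\gtrsim1$ on $Z_x$ whenever $|x-x'|\leq\kappa\ell$, provided $\kappa$ and $\eta_0$ are small.

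For $p=1$ this follows from $|s|\lesssim1$. For $p>1$, the functions $k(x,\cdot)$ and $k(x',\cdot)$ vanish outside $B_{C\ell}(x)$. On this ball, \eqref{eq:H1} gives $|c_G(x,\cdot)-c_G(x',\cdot)|\lesssim(\kappa+\eta_0)\ell^2$. The two functions have the same integral, so $|s(x)-s(x')|\lesssim\kappa+\eta_0$ by monotonicity. The claim follows.

Hence there is a symmetric set $\mathcal C=\{|x-z|\leq C\ell,\ k\geq1/C\}$ that contains $\{x'\}\times Z_x$ whenever $|x-x'|\leq\kappa\ell$. We show that every $\Psi=\phi\ominus\psi$ satisfies
\begin{equation}\label{eq:coercive}
\int\Upsilon(\Psi)\dd\Gamma\lesssim I\coloneqq\ell^{-d}\iint_{\mathcal C}\Upsilon(\Psi)\dd x\dd z.
\end{equation}
For $|x-x'|\leq\kappa\ell$, average the inequality
\[
\Upsilon(\phi(x)-\phi(x'))\leq2\Upsilon(\Psi(x,z))+2\Upsilon(\Psi(x',z))
\]
over $z\in Z_x$. Lemma \ref{lem:nonlocal}(i) then gives $\int\Upsilon(\phi\ominus\phi)\dd\Gamma\lesssim I$. Next, average
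\[
\Upsilon(\Psi(x,z))\leq2\Upsilon(\phi(x)-\phi(x'))+2\Upsilon(\Psi(x',z))
\]
over $x'\in Z_z$ and integrate against $\Gamma$. This proves \eqref{eq:coercive}.

\step{2. The energy estimate}
For $t\in\R$ let $\phi=(a'-t)_+$, $\psi=(b'-t)_+$ and $\Psi=\phi\ominus\psi$. The marginal conditions for $\theta(\xi)$ and $k$ give
\[
\ell^{-d}\iint\Psi\,(\theta(\xi)-k)\dd\lambda\dd\lambda'=\int\phi\dd\lambda-\int P\phi\dd\lambda'=\int P\phi\dd(\lambda-\lambda').
\]
By \eqref{eq:H2}, Lemma \ref{lem:nonlocal}(ii) and \eqref{eq:kernelerror},
\[
\ell^{-d}\iint\Psi\,(\theta(\xi)-\theta(\bar\xi))\dd\lambda\dd\lambda'\lesssim\int|\Psi|\,\eta(x)\dd\Gamma.
\]
The function $\Psi$ lies between $0$ and $\xi-\bar\xi$, so the integrand on the left is nonnegative. On $\mathcal C$ we have $\theta(\bar\xi)\gtrsim1$ by \eqref{eq:kernelerror}. There the integrand is $\gtrsim|\Psi|\min(|\Psi|,1)\geq\Upsilon(\Psi)$. With \eqref{eq:coercive} we obtain
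\[
\int\Upsilon(\Psi)\dd\Gamma\leq C_1\int|\Psi|\eta\dd\Gamma.
\]
If $\eta_0\leq1/(4C_1)$, then $C_1|\Psi|\eta\leq\frac12\Upsilon(\Psi)+C_1^2\eta^2$, as one sees by treating $|\Psi|\geq1$ and $|\Psi|\leq1$ separately. Hence $\int\Upsilon(\Psi)\dd\Gamma\lesssim\int_{\{\Psi\neq0\}}\eta^2\dd\Gamma$.

Let $V(t)=|\{a'>t\}|+|\{b'>t\}|$, so that $\Gamma(\{\Psi\neq0\})\lesssim V(t)$. We have $|\Psi|\leq2\Upsilon(\Psi)+\sqrt{2\Upsilon(\Psi)}$, $\eta^2\lesssim\eta$ and $q>2$. H\"older's inequality therefore gives
\begin{equation}\label{eq:energy}
\int|\Psi|\dd\Gamma\lesssim\|\eta\|_{L^q}V(t)^{1-1/q}.
\end{equation}

\step{3. Iteration}
Let $t_0$ be a median of $a'$. Fix $\kappa_1>0$ such that $|\Omega\cap B_{2\ell}(x)|>2\kappa_1\ell^d$ for all $x\in\overline\Omega$. If $t\geq t_0$ and $V(t)\geq\kappa_1\ell^d$, then \eqref{eq:energy} and Lemma \ref{lem:nonlocal}(ii),(iii) give, for $t'>t$,
\[
(t'-t)V(t')\leq\int_\Omega(\phi+\psi)\lesssim\ell^{-1}\|\eta\|_{L^q}V(t)^{1+\frac1d-\frac1q}.
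\]
So raising $t$ by $C\ell^{-1}\|\eta\|_{L^q}V(t)^{1/d-1/q}$ at least halves $V$. As $q>d$, these increments are summable. Thus $V(t_0+\Theta)\leq\kappa_1\ell^d$ with $\Theta=C_q\ell^{-1}\|\eta\|_{L^q}$.

By \eqref{eq:chebyshev}, for each $x$ there is now a point $z$ with $b'(z)\leq t_0+\Theta$ and $a(x)\leq b(z)+C$. Hence $\max a\leq t_0+\Theta+C$. The same argument with $\phi=-(t-a')_+$ and $\psi=-(t-b')_+$ gives $\min b\geq t_0-\Theta-C$. We conclude by \eqref{eq:onesided}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:osc}]
Define $a,b$ by
\begin{equation}\label{eq:pullback}
\ell^2a=\varphi-u_\e,\qquad\ell^2b(z)=v_\e(T(z))+\varphi(z)-\langle z,T(z)\rangle.
\end{equation}
Then $\Xi(x,T(z))=a(x)-b(z)-D_\varphi(x,z)/\ell^2$. By \eqref{eq:schrodinger} this function is balanced for $(\lambda,\lambda)$, and $c=D_\varphi$ satisfies \eqref{eq:cost}. We claim that
\begin{equation}\label{eq:slack}
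\big|\Xi(x,T(z))+\ell^{-2}D_\varphi(x,z)\big|=|a(x)-b(z)|\lesssim\ell^{\alpha-1}.
\end{equation}
If $\alpha=0$ or $\ell\gtrsim1$, this is Proposition \ref{prop:rough}. Otherwise we apply Proposition \ref{prop:comparison} with $\lambda'=\lambda$, $G=\nabla T$ and $\eta=C\ell^\alpha$.

The bound on $\osc(u_\e-\varphi)$ follows. Let $R=C\ell^{(1+\alpha)/2}$ with $C$ large. By \eqref{eq:slack}, $\Xi(x,T(z))\leq-|x-z|^2/(4L\ell^2)$ when $|x-z|\geq R$. For $p>1$ this gives the bound on the support. For $p=1$ it gives
\begin{equation}\label{eq:variance}
\ell^{-d}\int|y-T(x)|^2e^{\Xi(x,y)}\dd\mu(y)\lesssim\ell^{1+\alpha}.
\end{equation}
In both cases \eqref{eq:gradient} yields the bound on $T_\e-T$.
\end{proof}

\section{Small-scale regularity}\label{sec:small}
As in \cite[Section 5]{GK}, small scales are controlled through the concavity of $\Xi$. We need a form of the estimate that allows very eccentric sections.

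\begin{lemma}\label{lem:small}
Let $p>1$, and let $\mathcal B$ be an open convex set of diameter at most $R$. Let $v$ be convex near $\overline{\mathcal B}$, let $\nu\leq K$ be a nonzero density on $\mathcal B$, and define $u$ by \eqref{eq:transform}. Fix $x$, and set $H=\sup_{\mathcal B}\Xi(x,\cdot)$ and $\mathcal S=\{y\in\mathcal B:\Xi(x,y)>0\}$. Then
\[
\limsup_{x'\to x}\frac{|\nabla u(x')-\nabla u(x)|}{|x'-x|}\lesssim\frac{R^2}{\ell^2}\cdot\frac{H^{m-1}|\mathcal S|}{\ell^d}.
\]
Moreover, $\Xi(x,\cdot)\geq H/2$ on a subset of $\mathcal S$ of measure at least $2^{-d}|\mathcal S|$.
\end{lemma}
\begin{proof}
Write $\Xi=\Xi(x,\cdot)$ and $\Xi'=\Xi(x',\cdot)$, as functions on $\mathcal B$. Let $t_1<t_2<H$. By concavity, the homothety with ratio $\frac{H-t_2}{H-t_1}$ about a maximum point in $\overline{\mathcal B}$ maps $\{\Xi\geq t_1\}$ into $\{\Xi\geq t_2\}$. So $|\{\Xi\geq t\}|/(H-t)^d$ is nondecreasing in $t$. This proves the last claim. It also shows that the image of Lebesgue measure under $\Xi$ has density $\lesssim|\mathcal S|/H$ on $[-H,H/2]$.

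By \eqref{eq:gradient}, $\nabla u$ takes values in $\overline{\mathcal B}$. Hence $|\Xi'-\Xi|\leq t\coloneqq R|x-x'|/\ell^2$. Assume $t\leq H/4$. We use the density bound on $\{\Xi\leq H/2\}$, and the bound $\theta''\lesssim H^{m-2}$ on $[H/4,2H]$ for the rest. This gives
\[
\int_{\mathcal B}|\theta'(\Xi')-\theta'(\Xi)|\leq\int_{\mathcal B}\big(\theta'(\Xi+t)-\theta'(\Xi-t)\big)\lesssim tH^{m-2}|\mathcal S|.
\]
Further, $\int\theta'(\Xi')\dd\nu\geq(2H)^{-1}\int\theta(\Xi')\dd\nu=\ell^d/(2H)$. The estimate now follows from the identity
\[
(\nabla u(x')-\nabla u(x))\int\theta'(\Xi')\dd\nu=\int(y-\nabla u(x))\big(\theta'(\Xi')-\theta'(\Xi)\big)\dd\nu,
\]
which is a consequence of \eqref{eq:gradient}.
\end{proof}

To verify \eqref{eq:H2} in the examples, we need the following smoothing property of $P$. It is the only place where the proof of Theorem \ref{thm:sharp} gives more for $p=1$ than for $p>1$.

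\begin{lemma}\label{lem:smoothing}
Suppose that $G=\Id$ on an open set $O\subset\Omega$, and let $O'\Subset O$. Let $n\geq1$, with $n=1$ if $p>1$. Then for small $\ell$ and all $\phi\in C(\overline\Omega)$,
\[
\sum_{j=1}^{n+1}\ell^j\int_{O'}|\nabla^jP\phi|\leq C_n\int|\phi\ominus\phi|\dd\Gamma.
\]
For $p>1$, the derivative $\nabla^2P\phi$ is understood as a measure.
\end{lemma}
\begin{proof}
Let $z_0\in O'$ and $B=B_\ell(z_0)$. We claim that
\begin{equation}\label{eq:kernelsmooth}
\ell^j\int_B|\nabla_z^jk(x,\cdot)|\lesssim\ell^de^{-|x-z_0|/\ell},\qquad1\leq j\leq n+1.
\end{equation}
Let $p=1$. Then $k(x,z)$ is the quotient of $e^{s(x)-c_G(x,z)/\ell^2}$ by its integral against $\ell^{-d}\dd\lambda(x)$. That integral equals $e^{-s(z)}\sim1$. As $c_G(x,\cdot)$ is a quadratic polynomial on $O$, \eqref{eq:kernelsmooth} follows by differentiation.

Let $p>1$. Then $k$ vanishes for $|x-z|>C_0\ell$. Put $u=\frac12|\cdot|^2-\ell^2s$. On $B_{(C_0+4)\ell}(z_0)$, the function $u$ solves \eqref{eq:transform} with $v=u$ and $\nu=\lambda1_O$. So it is convex on this ball. Lemma \ref{lem:small} with $\mathcal B=B_{(C_0+3)\ell}(z_0)$ and $H\lesssim1$ gives $\nabla^2u\leq C$ on $B_{2\ell}(z_0)$. Since $\theta$ is convex and nondecreasing, we deduce $\nabla_z^2k\geq-C\ell^{-2}$ there. As $0\leq k\lesssim1$, the interior estimates for bounded convex functions give \eqref{eq:kernelsmooth}.

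Because $P1=1$, we may subtract any constant $\phi(z)$ from $\phi$ before differentiating. We use \eqref{eq:kernelsmooth} and average over $z\in B$ to get $\ell^j\int_B|\nabla^jP\phi|\lesssim\int_{\Omega\times B}|\phi\ominus\phi|\dd\Gamma$. It remains to sum over a cover of $O'$ with bounded overlap.
\end{proof}

\section{Construction of the examples}\label{sec:blocks}
Fix $\rho\in(0,\frac1{100})$, $\gamma\in(0,1)$ and $n\geq1$. In this section constants depend only on $d,\rho,\gamma,n$ and on the number of derivatives taken. They do not depend on the integer $N\geq0$.

\subsection{An eccentric potential}
The first building block is a smooth, self-similar variant of the examples in \cite{Wan}. Its Hessian degenerates as $N\to\infty$. After a change of variables, however, its Bregman divergence satisfies \eqref{eq:cost} uniformly in $N$.

\begin{lemma}\label{lem:wang}
There are smooth functions $\Phi_N$ with $\nabla^2\Phi_N>0$ and smooth diffeomorphisms $X_N$ of $\R^d$ with the following properties.
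\begin{enumerate}
\item $\Phi_N=\frac12|x|^2$ and $X_N=\id$ outside $B_1$. Moreover $\det\nabla^2\Phi_N\sim1$ and $\det\nabla X_N\sim1$.
\item $\Phi_N(te_1)+\Phi_N(-te_1)-2\Phi_N(0)=\rho^{2N}$ for $t=(100\rho^2)^N$.
\item The function $c_N(x,z)=D_{\Phi_N}(X_N(x),X_N(z))$ satisfies $c_N\sim|x-z|^2$, and
\[
|\nabla^3c_N(x,z)|\lesssim\frac1{\rho^N+|x|}\qquad\text{if }|x-z|\leq\frac{\rho^N+|x|}{10}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $A=\mathrm{diag}(\frac1{100\rho},100\rho,1,\dots,1)$ and $E=\rho A^{-1}B_1\subset B_{1/100}$. Choose a smooth even function $g$ with $g''>0$, $|g'|\leq3\rho$, and $g(t)=t^2/2$ for $|t|\leq2\rho$. Then $f_1(x)=\frac14+g(|Ax|)$ has positive definite Hessian, and $\frac14\leq f_1\leq\frac14+\frac3{100}|x|$. Let $f_2=\frac12|x|^2$, and let $\varpi$ be smooth and convex with $\varpi(t)=|t|$ for $|t|\geq\frac1{20}$. The regularised maximum
\[
\Phi_1=\tfrac12\big(f_1+f_2+\varpi(f_1-f_2)\big)
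\]
has positive definite Hessian. It equals $\frac14+\frac12|Ax|^2$ on $2E$ and $\frac12|x|^2$ outside $B_{9/10}$.

Let $X_1$ be the time-one flow of $-\chi(x)(\log A)x$, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. Then $X_1=A^{-1}$ on $B_{2\rho}$. Starting from $\Phi_0=\frac12|x|^2$ and $X_0=\id$, set
\[
\Phi_{N+1}(x)=\Phi_1(x)+\rho^2\Phi_N(Ax/\rho)-\tfrac12|Ax|^2,\qquad X_{N+1}(x)=X_1(\rho X_N(x/\rho)).
\]
Then $\Phi_{N+1}=\Phi_1$ outside $E$, and $\Phi_{N+1}=\frac14+\rho^2\Phi_N(A\,\cdot/\rho)$ on $2E$. Likewise $X_{N+1}=X_1$ outside $B_\rho$, and $X_{N+1}=\rho A^{-1}X_N(\cdot/\rho)$ on $B_{2\rho}$. Since $\det A=1$, (i) follows by induction. Induction also shows that $\Phi_N-\frac12|A^Nx|^2$ is constant on $\{|A^Nx|\leq\rho^N\}$, which gives (ii). Note that $\nabla\Phi_N$ preserves $B_1$, so $|\nabla\Phi_N-\id|\leq2$.

We prove (iii) for $c_{N+1}$ by distinguishing three cases. If $x,z\in B_{2\rho}$, then $c_{N+1}(x,z)=\rho^2c_N(x/\rho,z/\rho)$, and both estimates are inherited with the same constants. If $x,z\notin\overline B_\rho$, then $c_{N+1}=c_1$. This is a fixed smooth function, comparable to $|x-z|^2$, and quadratic when $x,z\notin B_1$.

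In the remaining case one point lies in $\overline B_\rho$ and the other outside $B_{2\rho}$. Then $|x-z|>(\rho+|x|)/10$, so only the first estimate is required. One image under $X_{N+1}$ lies in $\overline E$ and the other outside $2E$. Their distance is $\sim|x-z|\gtrsim1$. A third of the segment between them lies outside $E$, where $\nabla^2\Phi_{N+1}\gtrsim1$. This gives the lower bound. The upper bound follows from $D_f(y,y')\leq\langle\nabla f(y)-\nabla f(y'),y-y'\rangle$ and $|\nabla\Phi_{N+1}-\id|\leq2$.
\end{proof}

\subsection{A density preserved by an eccentric map}
We next embed $\Phi_N$ in a potential whose gradient preserves a bounded density. The potential differs from $\frac12|x|^2$ by a term that grows only like $|x|^\gamma$.

\begin{lemma}\label{lem:meyers}
There is $W\in C^\infty(\R^d)$, affine on $B_2$, with $|\nabla^2W|\leq\frac14$ and $|\nabla^jW|\lesssim(1+|x|)^{\gamma-j}$ for $j\geq0$, such that the following holds. For each $N$ there is a measurable $\Lambda_N\sim1$ on $\R^d$ with $(\nabla\Phi_N+\nabla W)_\#\Lambda_N=\Lambda_N$.
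\end{lemma}
\begin{proof}
\step{1. The linear problem}
Write $t=x_1/|x|$ and $\gamma^*=\gamma(\gamma+d-2)\in(0,d-1)$. Put
\[
b_1=\frac{d-1-\gamma^*}{3(d-1)-\gamma^*}\in\Big(0,\frac13\Big),\qquad b_2=1+\frac{d-1-\gamma^*}{6b_1},\qquad g(t)=t-b_1t^3.
\]
Let $w_0=|x|^\gamma g(t)$ and $\Lambda=g'(t)^{-b_2}\sim1$, with $\Lambda(0)=1$. For $x\neq0$ we compute
\begin{align*}
\Delta w_0&=|x|^{\gamma-2}\big(\gamma^*g+(1-t^2)g''-(d-1)tg'\big)\\
&=-6b_1b_2\,t(1-t^2)|x|^{\gamma-2}=-\langle\nabla\log\Lambda,\nabla w_0\rangle,\\
\partial_1w_0&=|x|^{\gamma-1}\big(\gamma tg+(1-t^2)g'\big)\sim|x|^{\gamma-1}.
\end{align*}
Mollify $w_0$ at scale $1$. Using a cut-off, replace the result near $0$ by its first-order Taylor polynomial. If the cut-off is supported in a small enough ball, the derivative in $x_1$ stays positive. Multiply by a small constant, so that the resulting function $w_1$ has $|\nabla^2w_1|\leq\frac14$. For large $R$, the function $W=R^2w_1(\cdot/R)$ is affine on $B_2$ and has $\partial_1W\geq3$ there. It satisfies the stated bounds and $\partial_1W\sim(1+|x|)^{\gamma-1}$. For large $|x|$, its $j$-th derivatives differ from those of a multiple of $w_0$ by $O(|x|^{\gamma-j-1})$. Hence
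\[
\Delta W+\langle\nabla\log\Lambda,\nabla W\rangle=O(|x|^{\gamma-3}).
\]

\step{2. Correction along orbits}
The map $Y=\nabla\Phi_N+\nabla W$ is a diffeomorphism of $\R^d$ with $\det\nabla Y\sim1$. Since $|\nabla\Phi_N-\id|\leq2\cdot1_{B_1}$, its first component satisfies $Y_1(x)-x_1\sim(1+|x|)^{\gamma-1}$. Define
\[
\mathcal E(x)=\log\frac{\Lambda(Y(x))\det\nabla Y(x)}{\Lambda(x)}.
\]
This function is bounded. For large $|x|$, Taylor expansion gives $\mathcal E=\Delta W+\langle\nabla\log\Lambda,\nabla W\rangle+O(|x|^{2\gamma-4})$. Therefore
\[
|\mathcal E(x)|\lesssim(1+|x|)^{\gamma-3}\lesssim\frac{Y_1(x)-x_1}{(1+|x_1|)^2}\lesssim\int_{x_1}^{Y_1(x)}\frac{\mathrm dt}{(1+|t|)^2}.
\]
The first coordinate increases along each orbit of $Y$, so $\sum_{i\geq0}|\mathcal E\circ Y^i|\lesssim1$, where $Y^i$ is the $i$-th iterate. Thus $\Lambda_N=\Lambda\exp(\sum_{i\geq0}\mathcal E\circ Y^i)$ satisfies $\Lambda_N\sim1$ and $(\Lambda_N\circ Y)\det\nabla Y=\Lambda_N$.
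\end{proof}

\subsection{Oscillations below the critical scale}
Fix $\zeta\in C_c^\infty(B_6)$ with $\zeta=1$ on $B_5$. For small $r>0$ set
\begin{equation}\label{eq:w}
w(x)=\zeta(x)\Big(r^2(\Phi_N+W)(x/r)-\tfrac12|x|^2\Big),\qquad S=\id+\nabla w,\qquad\sigma=r^{2-\gamma}.
\end{equation}
Then $|S-\id|\lesssim r$, and
\begin{equation}\label{eq:wbounds}
|\nabla^2w|\leq\tfrac14,\qquad|\nabla^jw|\lesssim\sigma|x|^{\gamma-j}\leq|x|^{2-j}\qquad\text{for }|x|\geq r.
\end{equation}
In particular $\frac12|x|^2+w$ is convex, and $S$ is a diffeomorphism with $\det\nabla S\sim1$. We now find a density, and a map that is the identity on $B_3$, such that this map and $S$ have almost the same push-forward.

\begin{lemma}\label{lem:device}
Let $r$, $\tau$ and $\sigma/\tau$ be positive and sufficiently small. There are a measurable $\lambda_0\sim1$ on $B_{10}$ and $\vartheta\in C_c^\infty(\mathcal A_{3,8})$ with $|\nabla^j\vartheta|\lesssim\sigma\tau^{1-j}$, such that $T_0=\id+\nabla\vartheta$ satisfies, for all smooth $F$,
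\begin{equation}\label{eq:invisible}
\Big|\int_{B_{10}}(F\circ S^{-1}\circ T_0-F)\,\lambda_0\Big|\lesssim\sigma\tau^n\sum_{j=1}^{n+1}\int_{\mathcal A_{3,8}}|\nabla^jF|.
\end{equation}
\end{lemma}
\begin{proof}
\step{1. The flux}
Let $\bar\lambda=\Lambda_N(\cdot/r)$. By Lemma \ref{lem:meyers}, the signed measure $S_\#\bar\lambda-\bar\lambda$ is supported in $\{\frac92\leq|x|\leq6\}$. Its total mass is zero. Let $\zeta_1\in C_c^\infty(\mathcal A_{4,7})$ equal $1$ on this set. For smooth $\phi$, let $\bar\phi$ be its mean on $\mathcal A_{4,7}$, and put $\phi_1=\zeta_1(\phi-\bar\phi)$. For $t\in[0,1]$, the maps $\id+t\nabla w$ are within $C\sigma$ of the identity in $C^1(\mathcal A_{3,8})$. Together with the Poincar\'e inequality on the connected set $\mathcal A_{4,7}$, this gives
\[
\Big|\int(\phi\circ S-\phi)\bar\lambda\Big|=\Big|\int(\phi_1\circ S-\phi_1)\bar\lambda\Big|\lesssim\sigma\int|\nabla\phi_1|\lesssim\sigma\int_{\mathcal A_{4,7}}|\nabla\phi|.
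\]
By the Hahn--Banach theorem there is a vector field $J$, vanishing outside $\mathcal A_{4,7}$, with
\begin{equation}\label{eq:flux}
|J|\lesssim\sigma,\qquad\int(\phi\circ S-\phi)\bar\lambda=\int\langle J,\nabla\phi\rangle.
\end{equation}

\step{2. Matching moments}
Consider the cubes $Q$ of a grid of side $\tau$ that meet $\mathcal A_{4,7}$. Outside these cubes set $\lambda_0=\bar\lambda$ and $\vartheta=0$. On each of them we will arrange that
\begin{align}
\int_Q\big((\phi\circ T_0-\phi)\lambda_0-\langle J,\nabla\phi\rangle\big)&=0&&\text{for polynomials $\phi$ of degree}\leq n,\label{eq:moments1}\\
\int_Q\phi\,(\lambda_0-\bar\lambda)&=0&&\text{for polynomials $\phi$ of degree}<n.\label{eq:moments2}
\end{align}
We use the coordinate $y=(x-x_Q)/\tau$, where $x_Q$ is the centre of $Q$. Let $\kappa>0$ be small, and let $\chi=\Delta^n\chi_0$ for a nonzero radial $\chi_0\in C_c^\infty(B_\kappa)$. Set $\vartheta=M\sigma\tau\chi(y)$ with $M$ large. In the coordinate $y$, the map $T_0$ is $\id+t\nabla\chi$ with $t=M\sigma/\tau$. For small $t$ it is a diffeomorphism of $Q$.

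Let $\mathcal P$ be the space of polynomials of degree at most $n$ that vanish at $0$. For $\phi\in\mathcal P$ put $\mathcal L_t\phi=t^{-1}(\phi(\cdot+t\nabla\chi)-\phi)$. Then $\mathcal L_t=\mathcal L_0+O(t)$, where $\mathcal L_0\phi=\langle\nabla\chi,\nabla\phi\rangle$. Integration by parts gives $\int\mathcal L_0\phi=0$. Also $\mathcal L_0$ is injective: if $\mathcal L_0\phi=0$, then $\langle y,\nabla\phi\rangle$ vanishes on an open set, so $\phi=0$. With $\lambda_0=1+f$ on $\{|y|<\kappa\}$, condition \eqref{eq:moments1} reads
\[
\int_{B_\kappa}f\,\mathcal L_t\phi\dd y=\frac1{M\sigma}\int_{(-\frac12,\frac12)^d}\langle J,\nabla\phi\rangle\dd y-\int_{B_\kappa}\mathcal L_t\phi\dd y\qquad\text{for all }\phi\in\mathcal P.
\]
The right-hand side is a functional of norm at most $C_\kappa(M^{-1}+t)$. So for small $t$ there is a solution $f\in\mathcal L_t\mathcal P$ with $|f|\leq C_\kappa(M^{-1}+t)$.

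On the rest of $Q$, where $T_0=\id$, let $\lambda_0-\bar\lambda$ be the unique polynomial of degree less than $n$ for which \eqref{eq:moments2} holds. If $|f|\leq\frac12$, this polynomial is bounded by $C\kappa^d$. We first fix $\kappa$ so that $C\kappa^d\leq\frac12\inf\bar\lambda$. We then fix $M$ so that $|f|\leq\frac12$ for small $t$. With these choices $\lambda_0\sim1$.

\step{3. Conclusion}
Let $\phi=F\circ S^{-1}$. By \eqref{eq:flux}, the integral in \eqref{eq:invisible} equals
\[
\sum_Q\int_Q\big((\phi\circ T_0-\phi)\lambda_0-\langle J,\nabla\phi\rangle\big)-\sum_Q\int_Q(\phi\circ S-\phi)(\lambda_0-\bar\lambda).
\]
Each term of the first sum is bounded by $C\sigma\int_Q|\nabla\phi|$. By \eqref{eq:moments1} and the Poincar\'e inequality, it is then also bounded by $C\sigma\tau^n\int_Q|\nabla^{n+1}\phi|$. By \eqref{eq:moments2}, each term of the second sum is bounded by $C\tau^n\int_Q|\nabla^n(\phi\circ S-\phi)|$. Write $\phi\circ S-\phi=\int_0^1\langle\nabla\phi\circ(\id+t\nabla w),\nabla w\rangle\dd t$. All derivatives of $w$ are $O(\sigma)$ on $\mathcal A_{3,8}$, so the chain rule gives \eqref{eq:invisible}.
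\end{proof}

\section{Proof of Theorem \ref{thm:main} and Theorem \ref{thm:sharp}}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:main} and Corollary \ref{cor}]
\step{1. The gradient bound}
For $p=1$, the matrix $\ell^2\nabla T_\e(x)$ is the covariance of the probability measure $\ell^{-d}e^{\Xi(x,\cdot)}\mu$. So \eqref{eq:variance} gives $|\nabla T_\e|\lesssim\ell^{\alpha-1}$ on $\Omega$.

Let $p>1$, $x\in\Omega$ and $R=C\ell^{(1+\alpha)/2}$ with $C$ large. By Theorem \ref{thm:osc}, for $x'$ near $x$ the measure $\theta(\Xi(x',\cdot))\mu$ is carried by $B_R(T(x))$. Lemma \ref{lem:small} therefore bounds the pointwise Lipschitz constant of $T_\e$ at $x$ by $C\ell^{\alpha-1}$, once we know that
\begin{equation}\label{eq:volume}
H^{m-1}|\mathcal S|\lesssim\ell^d.
\end{equation}

Suppose first that $\alpha=1$ or $\ell\gtrsim1$, so that $R\sim\ell$. Take $\mathcal B=B_R(T(x))$. By \eqref{eq:slack}, $|\Xi(x,\cdot)|\lesssim1$ on $\mathcal B\cap T(\Omega)$. This set contains a ball of radius $\sim\ell$, so $H\lesssim1$ by concavity. Hence \eqref{eq:volume} holds.

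Suppose next that $\mathcal B=B_R(T(x))\cap T(\Omega)$ is convex. This covers convex $T(\Omega)$, and also $x\in\omega$ for small $\ell$. As $\mu\sim1$ on $\mathcal B$, the last claim of Lemma \ref{lem:small} and \eqref{eq:schrodinger} give $H^m|\mathcal S|\lesssim\ell^d$. This proves \eqref{eq:volume} if $H\geq1$.

Let $H<1$. By John's lemma, $\mathcal S$ contains a translate $y_0+E$ of a centred ellipsoid with $|E|\gtrsim|\mathcal S|$. Suppose that $\Xi(x',y)>0$ for some $x'\in\Omega$ and $y\in y_0+E/2$. For $e\in E/2$,
\[
\Xi(x',y+e)=\Xi(x',y)+\Xi(x,y+e)-\Xi(x,y)+\frac{\langle x'-x,e\rangle}{\ell^2}\geq\frac{\langle x'-x,e\rangle}{\ell^2}-1.
\]
Let $E^\circ$ be the polar of $E$. If $x'-x\notin8\ell^2E^\circ$, the right-hand side is at least $1$ on a fixed fraction of $E/2$. Then \eqref{eq:schrodinger} at $x'$ gives $|E|\lesssim\ell^d$. If there is no such pair $(x',y)$, all the mass that $\pi_\e$ sends to $y_0+E/2$ comes from $x+8\ell^2E^\circ$. Then $|E|\lesssim\ell^{2d}|E^\circ|\sim\ell^{2d}/|E|$. In both cases $|\mathcal S|\lesssim\ell^d$, and \eqref{eq:volume} follows.

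\step{2. Interpolation}
Let $t=|x-x'|$. Integrating the bound of Step 1 along a curve gives $|T_\e(x)-T_\e(x')|\lesssim\ell^{\alpha-1}t$. In the interior case we do this on a neighbourhood of $\omega$ for small $t$, and use that $T_\e$ is bounded otherwise. Combining with Theorem \ref{thm:osc}, we obtain
\[
|T_\e(x)-T_\e(x')|\lesssim t+\min\big(\ell^{\alpha-1}t,\ell^{\frac{1+\alpha}2}\big)\leq t+(\ell^{\alpha-1}t)^{\beta_\alpha}\ell^{\frac{1+\alpha}2(1-\beta_\alpha)}=t+t^{\beta_\alpha}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\step{1. Parameters}
Let
\[
\nu_n=\frac{(1+\alpha)(n+2)}{2(n+1+\alpha)}.
\]
Take $n=1$ if $p>1$, and take $n$ large if $p=1$. The assumption on $\beta$ then gives $\nu_n<\frac{2\beta}{1+\beta}$. Choose $\nu>\nu_n$ and $\delta>0$ with
\begin{equation}\label{eq:exponents}
(\nu+\delta)(1+\beta)<2\beta(1-\delta).
\end{equation}
In particular $\nu<1-\delta$. Choose $\gamma\in(0,1)$ with $\nu(2-\gamma)>2\nu_n$, and $\rho\in(0,\frac1{100})$ with $\rho^{-\delta}\geq100$.

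For small $\ell$ put $r=\ell^\nu$, $\sigma=r^{2-\gamma}$ and $\tau=\ell^{\frac{n+2}{n+1+\alpha}}\leq\ell$. Let $N$ be the largest integer with $r_0\coloneqq r\rho^N\geq\ell^{1-\delta}$. As $\ell\to0$,
\begin{equation}\label{eq:parameters}
\sigma=o(\tau^{1+\alpha}),\qquad\sigma\leq\ell,\qquad\sigma\tau^n\leq\ell^{n+2},\qquad r_0\sim\ell^{1-\delta},\qquad100^N\leq\ell^{-\delta}.
\end{equation}
We call the pair $(\lambda_0,\vartheta)$ from Lemma \ref{lem:device} the \emph{block of scale $\ell$}. The bounds on $\lambda_0$ do not depend on $\ell$, and $\|\vartheta\|_{C^{2,\alpha}}\lesssim\sigma\tau^{-1-\alpha}\to0$.

\step{2. The marginals}
Fix disjoint balls $B_{10R_i}(x_i)\subset B_{1/2}$, $i\geq1$. Given scales $\ell_i$, let $(\lambda_i,\vartheta_i)$ be the corresponding blocks. Let $\lambda$ equal $\lambda_i((x-x_i)/R_i)$ on the $i$-th ball and $1$ on the rest of $B_1$, divided by the total mass. Set
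\[
\varphi=\tfrac12|x|^2+\sum_i\varphi_i,\qquad\varphi_i(x)=R_i^2\,\vartheta_i\Big(\frac{x-x_i}{R_i}\Big),\qquad T=\nabla\varphi,\qquad\mu=T_\#\lambda.
\]
We choose $\ell_i\downarrow0$ inductively, so small that
\begin{equation}\label{eq:inductive}
\|\varphi_i\|_{C^{2,\alpha}}\leq2^{-i-2},\qquad|\nabla^2\varphi_i|\leq\ell_j\quad\text{for all }j<i.
\end{equation}
Then $T$ is a $C^{1,\alpha}$-diffeomorphism and Assumption \ref{ass} holds, with $K,L$ independent of the scales.

Fix $i$. A common translation and dilation of $x$ and $y$ only rescales $\e$ in \eqref{problem}. So we may use coordinates in which the $i$-th ball is $B_{10}$. In these coordinates, let $\Omega$ be the image of $B_1$, and choose $\e$ so that $\ell=\ell_i$. From now on constants may depend on $i$ and on $\ell_1,\dots,\ell_{i-1}$, but not on $\ell_i,\ell_{i+1},\dots$. We will show that, for small $\ell$,
\begin{equation}\label{eq:goal}
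[T_\e]_{C^{0,\beta}(B_{10})}\gtrsim\ell^{(\nu+\delta)(1+\beta)-2\beta(1-\delta)}.
\end{equation}
The exponent is negative by \eqref{eq:exponents}. So we can choose $\ell_i$ so small that the seminorm exceeds $i$ in the original coordinates, for all later choices satisfying \eqref{eq:inductive}. This will prove the theorem.

\step{3. Change of variables}
Write $\varphi=\frac12|x|^2+\vartheta+\varphi^-+\varphi^+$, where $\varphi^-$ collects the earlier blocks and $\varphi^+$ the later ones. Both vanish on $B_{10}$. The function $\varphi^-$ is smooth and fixed, and $|\nabla^2\varphi^+|\leq\ell$. With $w$ from \eqref{eq:w}, set
\[
\tilde\varphi=\tfrac12|x|^2+w+\varphi^-+\varphi^+,\qquad\tilde T=\nabla\tilde\varphi,\qquad X=rX_N(\cdot/r).
\]
We will compare $u_\e$ with $\tilde\varphi$. Both $\tilde T$ and $X$ are diffeomorphisms of $\Omega$ with Jacobian determinant $\sim1$. Hence
\[
\hat\lambda=(X^{-1})_\#\lambda\sim1,\qquad\hat\lambda'=(X^{-1}\circ\tilde T^{-1})_\#\mu\sim1.
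\]
Define $a,b$ by \eqref{eq:pullback}, with $\tilde\varphi,\tilde T$ in place of $\varphi,T$. Then
\[
(a\circ X)\ominus(b\circ X)-c/\ell^2,\qquad c(x,z)=D_{\tilde\varphi}(X(x),X(z)),
\]
is balanced for $(\hat\lambda,\hat\lambda')$. We check the hypotheses of Proposition \ref{prop:comparison}.

\step{4. The cost}
Define $c^0$ like $c$, but with $\varphi^+$ omitted. We claim that $c^0\sim|x-z|^2$, and that
\begin{equation}\label{eq:third}
|\nabla^3c^0(x,z)|\lesssim\frac1{r_0+|x|}\qquad\text{if }|x-z|\leq\frac{r_0+|x|}{10}.
\end{equation}
If $x,z\in B_{2r}$, then $c^0=r^2c_N(x/r,z/r)$, because $W$ is affine on $B_2$. So Lemma \ref{lem:wang}(iii) applies. If $x,z\notin\overline B_r$, then $c^0$ is the Bregman divergence of $\frac12|x|^2+\zeta r^2W(\cdot/r)+\varphi^-$. This function has Hessian between $\frac12$ and $2$, and \eqref{eq:third} follows from \eqref{eq:wbounds}. If one point lies in $\overline B_r$ and the other outside $B_{2r}$, the condition in \eqref{eq:third} fails. The two-sided bound then follows as in the last case of Lemma \ref{lem:wang}, using $|S-\id|\lesssim r$. This proves the claim.

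Let $G^0(x)=\nabla^2_zc^0(x,z)|_{z=x}$, so that $G^0\sim\Id$. For the pair $(c^0,G^0)$, the left-hand side of \eqref{eq:H1} is $\lesssim|x-z|/(r_0+|x|)$. In the range of \eqref{eq:third} this is Taylor's formula, and outside that range it is trivial.

The difference $c-c^0$ vanishes on $B_{10}\times B_{10}$. Elsewhere $|X(x)-X(z)|\lesssim|x-z|$. Hence $|c-c^0|\lesssim\ell|x-z|^2$. On $\mathcal A_{r,10}$ we have $G^0=\Id+\nabla^2w$. Let $\zeta_2$ be a cut-off that vanishes on $B_{1/2}$ and equals $1$ outside $B_1$, and put $G=G^0-\zeta_2\nabla^2w$. Then $G=\Id$ on $\mathcal A_{1,10}$, and $|G-G^0|\lesssim\sigma\leq\ell$. As $\Omega$ is bounded, \eqref{eq:cost} and \eqref{eq:H1} hold for $(c,G)$ with $L\lesssim1$ and
\[
\eta(x)=\frac{C\ell}{r_0+|x|}.
\]

\step{5. The difference of the marginals}
The map $\tilde T^{-1}\circ T$ equals $S^{-1}\circ T_0$ on $B_{10}$ and is the identity elsewhere. By \eqref{eq:invisible}, the measure $\lambda-(\tilde T^{-1})_\#\mu$ is supported in $\overline{\mathcal A_{3,8}}$. There $X=\id$, so this measure equals $\hat\lambda-\hat\lambda'$. Let $P$ be the operator associated with $\hat\lambda$ and $G$. Apply \eqref{eq:invisible} to mollifications of $P\phi$, and use Lemma \ref{lem:smoothing} with $O=\mathcal A_{1,10}$ and $O'=\mathcal A_{2,9}$. With \eqref{eq:parameters} we obtain
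\[
\Big|\int P\phi\dd(\hat\lambda-\hat\lambda')\Big|\lesssim\frac{\sigma\tau^n}{\ell^{n+1}}\int|\phi\ominus\phi|\dd\Gamma\leq\ell\int|\phi\ominus\phi|\dd\Gamma.
\]
This is \eqref{eq:H2}, after enlarging the constant in $\eta$.

\step{6. Conclusion}
We have $\sup\eta\lesssim\ell^\delta$, so $\eta\leq\eta_0$ for small $\ell$. For $q=d/(1-\delta)$ we have $\|\eta\|_{L^q}\lesssim\ell r_0^{-\delta}\leq\ell^{1-\delta}$. Proposition \ref{prop:comparison} gives
\[
\osc_\Omega(u_\e-\tilde\varphi)\lesssim\ell^{2-\delta}=o(r_0^2).
\]
Let $t=r(100\rho^2)^N=100^Nr_0^2/r$. By Lemma \ref{lem:wang}(ii), the second difference of $\tilde\varphi$ at $0$ with increment $te_1$ equals $r_0^2$. For small $\ell$ it follows that
\[
\tfrac12r_0^2\leq u_\e(te_1)+u_\e(-te_1)-2u_\e(0)\leq2\,t^{1+\beta}\,[T_\e]_{C^{0,\beta}(B_{10})}.
\]
Therefore $[T_\e]_{C^{0,\beta}(B_{10})}\gtrsim(100^{-N}r)^{1+\beta}r_0^{-2\beta}$. By \eqref{eq:parameters} this implies \eqref{eq:goal}.
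\end{proof}

\end{document}
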